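# Sharp limits for Barvinok's naive algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liberti and Vu showed that Barvinok's naive algorithm turns a solution $X^*$ of the semidefinite relaxation of $m$ quadratic equations into an $n\times K$ matrix close to each of the $m$ quadrics. We determine the smallest distance that any method can guarantee. As $m/K^2\to\infty$, it is $(1+o(1))\,t\sqrt{\|X^*\|_2}$, where $t>0$ solves $t+t^2/2-\ln(1+t)=\ln(m/K^2)/K$. In this range, the naive algorithm is asymptotically optimal exactly when $K=m^{o(1)}$. If $K\le 2^{(\log m)^\beta}$ for a fixed $\beta<1$, no randomized polynomial-time algorithm improves its guarantee by a constant factor, even on feasible systems, unless NP = RP.

*Keywords:* quadratic equations, semidefinite rounding, concentration of measure, distance geometry

## 1. Introduction

This paper is about the following problem.

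> **Quadric Proximity Problem.** Given an integer $K>0$, symmetric $n\times n$ matrices $Q^1,\dots,Q^m$ and a matrix $X^*\succeq0$, find $x\in\mathbb R^{n\times K}$ minimizing
> $$\operatorname{err}(x)=\max_{i\le m}\operatorname{dist}(x,\mathcal D_i),\qquad \mathcal D_i=\{z\in\mathbb R^{n\times K}\mid \operatorname{tr}(z^\top Q^iz)=\operatorname{tr}(Q^iX^*)\}.\tag{1}$$

Here $X^*$ is a solution of the Semidefinite Programming (SDP) relaxation of the equations defining the $\mathcal D_i$. Distances are in the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. Let $\Delta(m,K)$ be the supremum of $\inf_x\operatorname{err}(x)$ over all $n$ and all instances with $\|X^*\|_2\le1$.

Liberti and Vu [1], extending the case $K=1$ due to Barvinok [2], proved that the *naive algorithm* achieves error $C_0\sqrt{\|X^*\|_2\ln(nK)}$ when $m\le(nK)^s$. They applied it to the Distance Geometry Problem (DGP). At the other extreme, $\Delta(m,K)=0$ when $m<(K+1)(K+2)/2$ [3, 4]. We find the asymptotics of $\Delta$ whenever $K=o(\sqrt m)$. Put
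$$\psi(t)=t+\tfrac12t^2-\ln(1+t),$$
and, for $N>1$, let $\rho_K(N)$ be the positive root of $K\psi(t)=\ln N$. This root behaves like $\sqrt{2\ln N/K}$ for $K\ll\ln N$ and like $\sqrt{\ln N/K}$ for $K\gg\ln N$.

There are three main results.

(i) The worst-case error of the naive algorithm is $(1+o(1))\rho_K(m)\sqrt{\|X^*\|_2}$ as $m\to\infty$, uniformly in $K$ (Thm. 4).

(ii) As $m/K^2\to\infty$, we have $\Delta(m,K)=(1+o(1))\rho_K(m/K^2)$ (Thm. 9).

(iii) For $K\le2^{(\log m)^\beta}$ with fixed $\beta<1$, a randomized polynomial-time algorithm cannot beat (i) by a constant factor unless NP = RP, even when the quadrics have a common point (Thm. 11).

The closest earlier results concern dimension reduction. If $X^*=I$ and $Q^i=uu^\top$ with $\|u\|=1$, the distance in (1) is the distortion $\big|\|x^\top u\|-1\big|$. For such forms, Jain [5] recently proved a rank-halving bound of order $\sqrt{\ln(2+m/K^2)/K}$, and used it to match the Johnson–Lindenstrauss lower bounds of [6, 7] up to constant factors. Result (ii) gives the leading constant and covers forms of every rank and signature. Sharp constants for data-oblivious embeddings are in [8]. Gaussian rounding of positive semidefinite forms is analysed in [9], and logarithmic SDP gaps appear in [10]. For $K=o(\ln m)$, the upper bound in (i) also follows from Gaussian isoperimetry and the fourth-moment estimate of [11]. That route loses a factor $\sqrt2$ when $K\gg\ln m$.

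Sect. 2 collects preliminaries. Upper bounds are proved in Sect. 3 and the matching lower bound in Sect. 4. Sect. 5 treats feasible systems and the DGP.

## 2. The naive algorithm and the rate function

The algorithm of [1] has three steps:

1. factor $X^*=TT^\top$;
2. draw $y\in\mathbb R^{n\times K}$ with independent $N(0,1/K)$ entries;
3. return $x'=Ty$.

The map $y\mapsto Ty$ is $\sqrt{\|X^*\|_2}$-Lipschitz. It sends the quadrics of the instance with forms $T^\top Q^iT$ and SDP solution $I$ into the $\mathcal D_i$. In proving upper bounds we may therefore assume $X^*=I$. Zero forms impose no condition, so we may also assume $\|Q^i\|=1$.

The function $\psi$ is convex, and
$$\frac{\psi(t)}{t^2}=\int_0^1v\Big(1+\frac1{1+vt}\Big)\,dv$$
is decreasing on $(-1,\infty)$. Hence, for $t\ge0$ and $c\ge1$,
$$\tfrac12t^2\le\psi(t)\le t^2,\qquad c\psi(t)\le\psi(ct)\le c^2\psi(t),\qquad \sqrt c\,\rho_K(N)\le\rho_K(N^c)\le c\rho_K(N).\tag2$$

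We use Gaussian concentration in the following form. If $f$ is a $\kappa$-Lipschitz seminorm, $g$ is a standard Gaussian vector and $u>0$, then
$$\mathbb P\big(f(g)>(\mathbb Ef(g)^2)^{1/2}+u\big)\le e^{-u^2/(2\kappa^2)}.\tag3$$

We also need a lower bound on a tail probability. Its fourth-moment step is as in [11].

**Lemma 1.** *Let $w\in\mathbb R^{R\times K}$, let $a\in\mathbb R^R$ be standard Gaussian, let $t>0$ and put $\Lambda=K\psi(t)$. As $\Lambda\to\infty$, uniformly in $R$, $K$ and $w$,*
$$\mathbb P\big(\|w^\top a\|\ge(1+t)\|w\|\big)\ge e^{-(1+o(1))\Lambda}.$$

*Proof.* Assume $\|w\|=1$. Then $\|w^\top a\|^2$ has the law of $\sum_{k\le K}\sigma_kg_k^2$, with $g\in\mathbb R^K$ standard Gaussian and $\sum_k\sigma_k=1$. This sum equals $\|g\|^2/K+Z$, where
$$Z=\sum_k(\sigma_k-1/K)g_k^2=\sum_k(\sigma_k-1/K)(g_k^2-1).$$
We have $\mathbb EZ=0$ and $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
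$$\mathbb EZ^2/15\le(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\;\mathbb P(Z\ge0).$$
So $\mathbb P(Z\ge0)\ge1/60$, which also holds if $Z\equiv0$. The event $Z\ge0$ depends only on $g/\|g\|$, and is therefore independent of $\|g\|$.

By Stirling's formula, the density of $\|g\|/\sqrt K$ at $1+s$ is at least $c_0\sqrt K\,e^{-K\psi(s)}/(1+s)$, with $c_0>0$ universal. Integrate over $s\in[t,t+K^{-1/2}]$. By (2) we have $K^{-1/2}\le t\Lambda^{-1/2}$ and $t\le\sqrt{2\Lambda}$, so
$$\mathbb P\big(\|g\|\ge(1+t)\sqrt K\big)\ge\frac{c_0}{2+\sqrt{2\Lambda}}\,e^{-(1+\Lambda^{-1/2})^2\Lambda}.$$
Multiplying by $1/60$ proves the lemma. ∎

## 3. Upper bounds

### 3.1. Sharp analysis of the naive algorithm

We replace the isoperimetric argument of [1, 2] by Lagrangian duality for one quadratic constraint (see [12]).

Fix one form $Q$. By rotation invariance, take $Q=\operatorname{diag}(q_1,\dots,q_n)$ with $\sum_jq_j^2=1$. Let $A=\{z\mid\operatorname{tr}(z^\top Qz)=\operatorname{tr}Q\}$. The squared row norms $s_j=\|y_j\|^2$ are independent $\chi^2_K/K$ variables, with mean $1$ and variance $2/K$. On the open interval $J=\{\lambda\mid1+\lambda q_j>0\text{ for all }j\}$, define
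$$\varphi(\lambda)=\sum_j\Big(\frac{\lambda q_j}{1+\lambda q_j}\,s_j-\lambda q_j\Big).$$
This function is concave and $\varphi(0)=0$.

**Lemma 2.** *Almost surely, $\varphi$ has a maximizer $\lambda^*\in J$, and $\operatorname{dist}(y,A)^2\le\varphi(\lambda^*)$.*

*Proof.* Almost surely all $s_j>0$, so $\varphi\to-\infty$ at a finite end of $J$. Towards an infinite end, all $\lambda q_j\ge0$ and $\varphi\le\sum_js_j-\sum_j\lambda q_j\to-\infty$. Thus $\lambda^*$ exists.

Put $z_j=y_j/(1+\lambda^*q_j)$. The equation $\varphi'(\lambda^*)=0$ says that $z\in A$. Moreover,
$$\|y-z\|^2=\sum_j\frac{(\lambda^*q_j)^2s_j}{(1+\lambda^*q_j)^2}=\varphi(\lambda^*)-\lambda^*\varphi'(\lambda^*)=\varphi(\lambda^*).\qquad∎$$

**Lemma 3.** *For fixed $\lambda\in J$ and $t>0$, we have $\mathbb P(\varphi(\lambda)>t^2)\le e^{-K\psi(t)}$.*

*Proof.* Put $u_j=\lambda q_j$, $b_j=u_j/(1+u_j)$ and $F(s)=\sum_j(b_js_j-u_j)$, so that $\varphi(\lambda)=F(s)$. For every $s\ge0$,
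$$\sum_j(\sqrt{s_j}-1)^2-F(s)=\sum_j\frac{(\sqrt{s_j}-1-u_j)^2}{1+u_j}\ge0.\tag4$$
We may assume $\sup_{s\ge0}F(s)>t^2$, since otherwise the probability is zero.

For $\theta\ge0$ with all $\theta b_j<1$, put $\bar s_j=1/(1-\theta b_j)$. At $\theta=0$ we have $F(\bar s)\le0$. At the other end of the range of $\theta$, $F(\bar s)$ tends to $\sup F$, which is $+\infty$ if some $b_j>0$ and $-\sum_ju_j$ otherwise. So we can choose $\theta>0$ with $F(\bar s)=t^2$.

Let $t_j=\sqrt{\bar s_j}-1$. Since $\theta b_j\bar s_j=\bar s_j-1$, Markov's inequality gives
$$\mathbb P(F(s)>t^2)\le\mathbb E\,e^{\frac{K\theta}2\sum_jb_j(s_j-\bar s_j)}=\prod_j\bar s_j^{K/2}e^{-K(\bar s_j-1)/2}=e^{-K\sum_j\psi(t_j)}.$$
By (4), $r=(\sum_jt_j^2)^{1/2}\ge t$. Since $\psi(v)/v^2$ is decreasing and $t_j\le r$,
$$\sum_j\psi(t_j)\ge\sum_jt_j^2\,\psi(r)/r^2=\psi(r)\ge\psi(t).\qquad∎$$

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. With probability tending to $1$ as $m\to\infty$, uniformly in $K$ and in the instance, the naive algorithm returns $x'$ with*
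$$\operatorname{err}(x')\le(1+\varepsilon)\rho_K(m)\sqrt{\|X^*\|_2}.$$
*On the system $\|x_i\|^2=1$ $(i\le m=n)$ with $X^*=I$, it has $\operatorname{err}(x')\ge(1-\varepsilon)\rho_K(m)$ with probability tending to $1$.*

*Proof.* Let $m\ge3$, $\rho=\rho_K(m)$ and $c=\sqrt{1+\varepsilon}$. For one form, we bound the probability that $\varphi(\lambda^*)>c^4\rho^2$ and $\lambda^*>0$. The case $\lambda^*<0$ follows on replacing $Q$ by $-Q$. Put $\lambda_-=1/(m\sqrt K)$ and $\lambda_+=m^2/\sqrt K$.

The variable $\varphi'(0)=\sum_jq_j(s_j-1)$ has mean $0$ and variance $2/K$. Outside an event of probability $2/m^2$, it is at most $m/\sqrt K$. Concavity then gives $1/K\le\rho^2<\varphi(\lambda^*)\le\lambda^*m/\sqrt K$, so $\lambda^*>\lambda_-$.

If $2\lambda_+\notin J$, then $\lambda^*<2\lambda_+$. Otherwise all $u_j=\lambda_+q_j$ exceed $-1/2$. In that case $\varphi(\lambda_+)$ has mean $-\mu$ and variance at most $4\mu/K$, where
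$$\mu=\sum_j\frac{u_j^2}{1+u_j}\ge\frac{\lambda_+^2}{1+\lambda_+}\ge\frac{m^2}{2K}.$$
So $\varphi(\lambda_+)<0$ outside an event of probability $8/m^2$, and then $\lambda^*<\lambda_+$ by concavity.

If $\lambda_-<\lambda^*<2\lambda_+$, some point $\lambda=c^k\lambda_-$ with $0\le k\le\log_c(2m^3)$ lies in $[\lambda^*/c,\lambda^*]$. It satisfies $\varphi(\lambda)\ge\varphi(\lambda^*)/c>(c\rho)^2$. By Lemma 3 and (2), this has probability at most $m^{-c}$ for each grid point in $J$. By Lemma 2, the total failure probability over both signs and all forms is at most
$$2m\big(10m^{-2}+(1+\log_c(2m^3))\,m^{-c}\big)=o(1).$$

For the second claim, $\operatorname{err}(x')=\max_i\big|\|x'_i\|-1\big|$, and the $m$ rows are independent. By Lemma 1 with $w=I_K/\sqrt K$, and by (2), each row has norm at least $1+(1-\varepsilon)\rho$ with probability at least $m^{-(1-\varepsilon)(1+o(1))}$. ∎

### 3.2. A different approach for large $K$

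We now generate $y$ by a random walk, and freeze each constraint once its error reaches a barrier. Freezing is due to Lovett and Meka [13], and Jain [5] applied it to a walk on symmetric matrices. Our walk moves the factor $y$ orthogonally to the gradients of the frozen forms, in the spirit of Klartag [14]. Its variance is then no larger than that of the naive algorithm, to first order. The price is a positive semidefinite remainder of small trace.

We write $\langle\cdot,\cdot\rangle$ for the trace inner product.

**Lemma 5.** *Let $Q^1,\dots,Q^m$ be symmetric with $\|Q^i\|\le1$, and let $\Lambda>0$. There are $y\in\mathbb R^{n\times K}$ and $H\succeq0$ such that $\operatorname{tr}H\le\lfloor8me^{-\Lambda}\rfloor/K$ and*
$$\forall i\le m\qquad|\langle Q^i,yy^\top+H-I\rangle|\le2\sqrt{\Lambda/K}+5\Lambda/K.$$

*Proof.* Put $v=1/\sqrt2+\sqrt{2\Lambda/K}$ and $b=v\sqrt{8\Lambda/K}=2\sqrt{\Lambda/K}+4\Lambda/K$. Let $g_0,\dots,g_{N-1}$ be independent standard Gaussian $n\times K$ matrices. Start from $y_0=0$ and $M^i_0=0$.

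Call $i$ *frozen* at time $k$ if $|M_k^i|\ge b$. Let $W_k$ be the span of the matrices $Q^iy_k$ with $i$ frozen, and let $P_k$ be the orthogonal projection of $\mathbb R^{n\times K}$ onto $W_k^\perp$. Set
$$\xi_k=\frac{P_kg_k}{\sqrt{NK}},\qquad y_{k+1}=y_k+\xi_k,\qquad M^i_{k+1}=M^i_k+2\langle Q^iy_k,\xi_k\rangle.$$
Once $i$ is frozen, $M^i$ no longer changes.

We first bound the probability that a given $i$ freezes. For a path $G=(G_k)$, let
$$V(G)=\Big(\frac1N\sum_{k<N}\|Q^iG_k\|^2\Big)^{1/2}.$$
For the free walk $G_k=(NK)^{-1/2}\sum_{l<k}g_l$, this is a $K^{-1/2}$-Lipschitz seminorm of $(g_l)$, and $\mathbb EV(G)^2\le1/2$. By (3), $\mathbb P(V(G)>v)\le e^{-\Lambda}$.

The map $2P_k-\mathrm{id}$ is orthogonal and is determined by the past. Hence the matrices $(2P_k-\mathrm{id})g_k$ are also independent and standard Gaussian, and they define a second free walk $\tilde G$. Since $y_k=(G_k+\tilde G_k)/2$, we get $\mathbb P(V(y)>v)\le2e^{-\Lambda}$.

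The increments of $M^i$ are conditionally centred Gaussian, with variances $\sigma_k^2$ summing to at most $4V(y)^2/K$. Apply the maximal inequality to the martingales $\exp(\pm\theta M_k^i-\frac{\theta^2}2\sum_{l<k}\sigma_l^2)$, with $\theta=Kb/(4v^2)$. This gives
$$\mathbb P\big(\max_k|M_k^i|\ge b,\ V(y)\le v\big)\le2e^{-Kb^2/(8v^2)}=2e^{-\Lambda}.$$
Thus $i$ freezes with probability at most $4e^{-\Lambda}$. With probability at least $1/2$, at most $\lfloor8me^{-\Lambda}\rfloor$ indices ever freeze.

Next we define the remainder. Every orthonormal basis $(u_l)$ of $\mathbb R^{n\times K}$ satisfies $\sum_lu_lu_l^\top=KI$. So the conditional expectation of $\xi_k\xi_k^\top$ is $(I-H_k)/N$, where $H_k=\frac1K\sum_lu_lu_l^\top$ with the sum taken over an orthonormal basis of $W_k$. In particular $H_k\succeq0$ and $\operatorname{tr}H_k=\dim W_k/K$. Put
$$H=\frac1N\sum_kH_k,\qquad E=\sum_k\xi_k\xi_k^\top-(I-H).$$
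Expanding $y_Ny_N^\top$ gives
$$\langle Q^i,y_Ny_N^\top+H-I\rangle=M_N^i+\langle Q^i,E\rangle.$$

Finally, let $N\to\infty$ with all other data fixed. The matrix $E$ is a sum of $N$ martingale differences with second moments $O(N^{-2})$, so $\mathbb E\|E\|^2=O(1/N)$. The moments $\mathbb E\|y_k\|^4$ are bounded, so $\mathbb E\sum_{i,k}|M^i_{k+1}-M_k^i|^4=O(1/N)$. Each $|M_N^i|$ exceeds $b$ by at most one increment. Hence, with probability tending to $1$, we have $|M_N^i+\langle Q^i,E\rangle|\le b+\Lambda/K$ for all $i$. For large $N$, some outcome satisfies both conclusions. ∎

Let $B(m,K)$ be the supremum, over all $n$ and all symmetric $Q^1,\dots,Q^m$ with $\|Q^i\|\le1$, of
$$\inf\Big\{\max_i|\langle Q^i,Y-I\rangle|\ \Big|\ Y\succeq0,\ \operatorname{rank}Y\le K\Big\}.$$

**Proposition 6.** *Let $L=\ln(m/K^2)$. If $L\to\infty$ and $L/K\to0$, then*
$$B(m,K)\le(2+o(1))\sqrt{L/K}\qquad\text{and}\qquad\Delta(m,K)\le(1+o(1))\sqrt{L/K}.$$

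*Proof.* Let $K_1,K_2\ge1$ with $K_1+2K_2\le K$, and apply Lemma 5 with $K_1$ columns. Write $H=H'+H''$, where $H'$ carries the $K_2$ largest eigenvalues. Then $\|H''\|_2\le\operatorname{tr}H/K_2$.

Keep $H'$. With $U=(H'')^{1/2}$, replace $H''$ by $UYU$, where $Y$ has rank at most $K_2$ and is chosen for the forms $UQ^iU$. These forms have Frobenius norm at most $\|H''\|_2$. The matrix $yy^\top+H'+UYU$ has rank at most $K$, so
$$B(m,K)\le2\sqrt{\frac\Lambda{K_1}}+\frac{5\Lambda}{K_1}+\frac{8me^{-\Lambda}}{K_1K_2}\,B(m,K_2).\tag5$$

We first deduce a crude bound. Put $\ell(k)=\ln(e+m/k^2)$ and $f(k)=\sqrt{\ell(k)/k}+\ell(k)/k$. We claim that, for all $m$ and $K$,
$$B(m,K)\le1750f(K).\tag6$$
For $K\le2$, Lemma 5 with $\Lambda=7\ell(K)$ gives $H=0$ and $B(m,K)\le35f(K)$. For $K\ge3$, let $k=\lfloor K/3\rfloor\ge K/5$. Then $\ell(k)\le5\ell(K)$ and $f(k)\le25f(K)$. Use (5) with $K_1=K_2=k$ and $\Lambda=7\ell(k)$. Since $8e^{-6}<1/50$, induction gives
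$$B(m,K)\le35f(k)+B(m,k)/50\le70f(k)\le1750f(K).$$

Now fix $\eta\in(0,1/4)$. Use (5) with $K_2=\lceil\eta K\rceil$, $K_1=K-2K_2$ and $\Lambda=(1+\eta)L$. The coefficient of $B(m,K_2)$ is $O_\eta(e^{-\eta L})$, and $B(m,K_2)=O_\eta(\sqrt{L/K})$ by (6). Therefore
$$B(m,K)\le\Big(2\sqrt{\tfrac{1+\eta}{1-2\eta}}+o(1)\Big)\sqrt{L/K}.$$
As $\eta$ is arbitrary, the first claim follows.

For the second claim, normalize $\|Q^i\|=1$ and apply the first to the $2m$ matrices $Q^i$ and $(Q^i)^2$. We obtain $y\in\mathbb R^{n\times K}$ and $b=(2+o(1))\sqrt{L/K}$ such that each $Q=Q^i$ satisfies
$$|\operatorname{tr}(y^\top Qy)-\operatorname{tr}Q|\le b,\qquad\|Qy\|^2\ge1-b.$$
Adding $s\,Qy/\|Qy\|$ to $y$ changes the value of the form by $2s\|Qy\|$, up to an error of at most $s^2$. For $b\le1/8$ and $s_0=b/2+b^2$, we have $2s_0(1-b)-s_0^2\ge b$. By the intermediate value theorem, the form equals $\operatorname{tr}Q$ for some $|s|\le s_0$. Thus $\operatorname{err}(y)\le b/2+b^2$. ∎

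## 4. The lower bound

### 4.1. Test sets

Gaussian test vectors were used against linear embeddings by Larsen and Nelson [15]. We need their number with the exact exponent, in a form that also serves in Sect. 5.

Given $\eta\in(0,1/12)$, $K\ge1$ and $t>0$, put
$$\Lambda=K\psi(t),\qquad\delta=\eta\min(t,1),\qquad\tau=\frac{\eta^2}{4\lceil K+\Lambda\rceil}.\tag7$$
From $t^2/2\le\Lambda\le Kt^2$ we get
$$t\sqrt\tau\le\delta,\qquad\delta(1+t)\le2\eta t,\qquad\delta^2/(2\tau)\ge2\Lambda.\tag8$$
Call $p\in\mathbb R_+^R$ *flat* if all $p_j\le\tau$, and write $|a|_p=(\sum_jp_ja_j^2)^{1/2}$.

**Definition 7.** A finite set $\mathcal A\subset\mathbb R^R$ is a *test set* if, for every $w\in\mathbb R^{R\times K}$ and all flat $p,p'$, some $a\in\mathcal A$ satisfies
$$\|w^\top a\|\ge(1+t-\delta)\|w\|,\qquad|a|_p\le\|p\|_1^{1/2}+2\delta,\qquad|a|_{p'}\le\|p'\|_1^{1/2}+2\delta.$$

**Lemma 8.** *Let $\Lambda$ be sufficiently large in terms of $\eta$. With probability at least $0.99$, a sample of at least $R^2e^{(1+\eta)\Lambda}$ independent standard Gaussian vectors in $\mathbb R^R$ is a test set, and remains one whenever each vector is moved by at most $\delta$.*

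*Proof.* For given $w,p,p'$, consider the set of $a$ with
$$\|w^\top a\|\ge(1+t)\|w\|,\qquad|a|_p\le\|p\|_1^{1/2}+\delta,\qquad|a|_{p'}\le\|p'\|_1^{1/2}+\delta.$$
Every vector within $\delta$ of this set satisfies the inequalities of Definition 7. So it suffices that the sample meets all these sets.

By (3) and (8), each of the last two conditions fails with probability at most $e^{-2\Lambda}$. By Lemma 1, each set therefore has Gaussian measure at least $\mu=e^{-(1+\eta/2)\Lambda}$. Each set is an intersection of three halfspaces in the variable $aa^\top$, so the family has VC dimension $d=O(R^2)$.

The $\varepsilon$-net theorem [16] states that $C(d/\mu)\ln(2/\mu)$ independent samples, with $C$ universal, meet all members of measure at least $\mu$ with probability at least $0.99$. For large $\Lambda$ our sample is larger than this. ∎

### 4.2. The optimal distance

**Theorem 9.** *As $m/K^2\to\infty$,*
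$$\Delta(m,K)=(1+o(1))\,\rho_K(m/K^2).$$
*The lower bound holds with $X^*=I$ and positive semidefinite forms.*

*Proof.* Let $L=\ln(m/K^2)$. If $K\le(\ln m)^2$, then $\ln m=(1+o(1))L$, and the upper bound follows from Thm. 4 and (2). If $K>(\ln m)^2$, it follows from Prop. 6, since $\sqrt{L/K}\le\rho_K(m/K^2)$.

For the lower bound, fix $\eta$ and choose $t$ in (7) so that $\Lambda=(1-2\eta)L$. By (2), $t\ge(1-2\eta)\rho_K(m/K^2)$. Let $n=R=\lceil1/\tau\rceil=O_\eta(KL)$. Lemma 8 gives a test set $\mathcal A$ of nonzero vectors, of size $O_\eta(K^2L^2e^{(1-\eta)L})=o(m)$. Take the system
$$\|x\|^2=n,\qquad\forall a\in\mathcal A\quad\|x^\top a\|^2=\|a\|^2,$$
with equations repeated to make $m$ in all. The matrix $X^*=I$ solves its relaxation.

Suppose $\operatorname{err}(x)\le t$. The first equation and (8) give $\|x\|\ge\sqrt n-t\ge(1-\delta)\sqrt n$. Apply Definition 7 with $w=x$ and $p=p'=(1/n,\dots,1/n)$. The resulting $a$ has $\|a\|\le(1+2\delta)\sqrt n$. Since $x\mapsto\|x^\top a\|$ is $\|a\|$-Lipschitz,
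$$\operatorname{err}(x)\ge\frac{\|x^\top a\|}{\|a\|}-1\ge\frac{(1+t-\delta)(1-\delta)}{1+2\delta}-1\ge(1-7\eta)t.$$
So every $x$ has error at least $(1-9\eta)\rho_K(m/K^2)$, and $\eta$ is arbitrary. ∎

We note three consequences.

- By (2), the ratio $\rho_K(m)/\rho_K(m/K^2)$ lies between $\sqrt{(\ln m)/L}$ and $(\ln m)/L$. In the range of Thm. 9, the naive algorithm is thus asymptotically optimal exactly when $K=m^{o(1)}$. For $K=m^\gamma$ with $0<\gamma<1/2$, it loses a factor tending to $1/\sqrt{1-2\gamma}$.
- For fixed $K$ and $s$, the infimum of the valid constants $C_0$ in [1, Thm. 5] is $\sqrt{2s/K}$, and no other choice of $x'$ lowers it. Indeed, the example with $m=\lfloor(nK)^s\rfloor$ has $O(\ln m)$ rows and can be padded with unused ones.
- The upper bounds also apply to two-sided inequalities, because each $\mathcal D_i$ lies in the solution set of the corresponding inequality.

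## 5. Feasible systems

The systems in Thm. 9 have no solution. On a feasible system some point has error zero, so the only possible obstruction is computational.

### 5.1. Hardness of improving the naive algorithm

We use the following result of Dinur, Fischer, Kindler, Raz and Safra [17], in the form stated in [18, Thm. 1.5].

**Theorem 10 ([17]).** *For each $\gamma\in(0,1)$ there are a constant $q$ and a polynomial-time map from SAT formulas of size $N$ to lists of constraints, each on at most $q$ variables over an alphabet of polynomial size, with the following property. If the formula is satisfiable, some assignment satisfies every constraint. Otherwise, no assignment satisfies more than a fraction $2^{-(\log N)^\gamma}$ of them.*

As in Feige's threshold for set cover [19], we attach gadgets much larger than this constraint system, so that its size hardly affects $\ln m$.

**Theorem 11.** *Fix $\varepsilon,\beta\in(0,1)$. Let $K=K(m)$ be computable in time polynomial in $m$, with $1\le K\le2^{(\log m)^\beta}$ for large $m$. Suppose that a randomized polynomial-time algorithm, given any rational instance of (1) with $\bigcap_i\mathcal D_i\ne\emptyset$, returns with probability at least $1/2$ a matrix $x$ such that*
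$$\operatorname{err}(x)\le(1-\varepsilon)\rho_K(m)\sqrt{\|X^*\|_2}.$$
*Then* NP = RP.

*Proof.* Fix a rational $\eta\in(0,\varepsilon/12)$ and $\gamma\in(\beta,1)$. Apply Thm. 10 to a formula of large size $N$, and let $\mathcal C$ be the list of constraints. Reject if some constraint has no satisfying local assignment. Otherwise, index the satisfying local assignments of each $v\in\mathcal C$ by $j\le R$, repeating some if necessary. Here $R=N^{O(1)}$.

*A linear program.* Take variables $p_{vj}\ge0$. For a variable $\chi$ of $v$ and a symbol $\sigma$, let $p_v(\chi=\sigma)$ be the total weight of the local assignments giving $\chi$ the value $\sigma$. Define $p_v(\chi\ne\sigma)$ similarly. Impose
$$\sum_jp_{vj}=1,\qquad p_v(\chi=\sigma)+p_{v'}(\chi\ne\sigma)=1,$$
the second for all $\sigma$ and all distinct $v,v'$ containing $\chi$. Each equation says that the total weight $p(S)$ of some index set $S$ is $1$. Let $\mathcal S$ be the family of these sets. A satisfying assignment gives a solution. Compute a rational solution $p$, and reject if there is none.

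*Parameters.* Put
$$m=\big(N+|\mathcal S|+|\mathcal C|(R^2+2)\big)^{\lceil1/\eta\rceil}.$$
Choose $t$ in (7) so that $\Lambda=(1-2\eta)\ln m$. Then $t\ge(1-2\eta)\rho_K(m)$.

Sample a set $\mathcal A$ of $\lceil R^2m^{1-\eta}\rceil$ Gaussian vectors in $\mathbb R^R$, rounded to rational vectors within distance $\delta$. This can be done in polynomial time with negligible statistical error. Reject if an entry exceeds $m$ in absolute value. By Lemma 8, with probability at least $0.98$ we do not reject and $\mathcal A$ is a test set.

Choose rationals $s_{vj}>0$ and an integer $r=N^{O(1)}$ such that
$$p_{vj}\le s_{vj}^2\le p_{vj}+\min(\tau/2,\delta/R),\qquad(m+t)/\sqrt r\le\min(\delta,\tau/24).\tag9$$

*The quadratic system.* For each $(v,j)$, the matrix $x$ has one row $y_{vj}$ and a block $z_{vj}$ of $r$ further rows. Let $w_v\in\mathbb R^{R\times K}$ have rows $s_{vj}y_{vj}$, and put $p'_{vj}=\|z_{vj}\|^2/r$. The equations are
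$$p'(S)=1,\qquad\|w_v\|^2=1,\qquad\|w_v^\top a\|^2-\sum_ja_j^2p'_{vj}=0,\tag{10}$$
for $S\in\mathcal S$, $v\in\mathcal C$ and $a\in\mathcal A$. There are at most $m$ of them, and we repeat some to get exactly $m$.

Let $X^*$ be diagonal, with entry $p_{vj}/s_{vj}^2$ for the row $y_{vj}$ and entry $p_{vj}$ for each row of $z_{vj}$. It solves the relaxation of (10), and $\|X^*\|_2\le1$.

Run the algorithm on this instance for its allotted time. Compute $p'$ from its output and put $\pi=(p+p')/2$. Accept if and only if
$$\forall S\in\mathcal S\quad|\pi(S)-1|\le\tau/16,\qquad\forall v\in\mathcal C\quad\max_j\pi_{vj}\ge\tau/4.\tag{11}$$

*Unsatisfiable formulas are never accepted.* Assume (11). For each variable $\chi$, fix a constraint $v(\chi)$ containing it, and list the symbols $\sigma$ with $\pi_{v(\chi)}(\chi=\sigma)\ge\tau/8$. Each list has at most $16/\tau$ symbols.

By the first part of (11), $\pi_v(\chi=\sigma)$ and $\pi_{v(\chi)}(\chi=\sigma)$ differ by at most $\tau/8$. By the second part, every $v$ then has a satisfying local assignment that uses only listed symbols. Choosing symbols independently and uniformly from the lists satisfies each constraint with probability at least $(\tau/16)^q$.

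Since $1/\tau=O(K+\ln m)\le2^{O((\log N)^\beta)}$, this probability exceeds $2^{-(\log N)^\gamma}$ for large $N$. So the formula is satisfiable.

*Satisfiable formulas are accepted with probability at least $0.49$.* Let $j(v)$ index the restriction to $v$ of a satisfying assignment, and let $e\in\mathbb R^K$ be a unit vector. Set $y_{v,j(v)}=e/s_{v,j(v)}$, set every row of $z_{v,j(v)}$ to $e$, and set all other rows to zero. This solves (10). With probability at least $0.49$, therefore, $\mathcal A$ is a test set and the output satisfies
$$\operatorname{err}(x)\le(1-\varepsilon)\rho_K(m)<(1-10\eta)t.\tag{12}$$
We show that (11) follows.

The function $x\mapsto\sqrt{p'(S)}$ is $r^{-1/2}$-Lipschitz and equals $1$ on its quadric. By (9) and (12),
$$\big|\sqrt{p'(S)}-1\big|\le\min(\delta,\tau/24).\tag{13}$$
So $|p'(S)-1|\le\tau/8$, which gives the first part of (11).

Suppose the second part fails at $v$. Then $p_{vj},p'_{vj}<\tau/2$ for all $j$, so $\hat p=(s_{vj}^2)_j$ and $p'_v$ are flat. In particular $x\mapsto\|w_v\|$ is $\sqrt\tau$-Lipschitz, and (8) gives $\|w_v\|\ge1-\delta$. By Definition 7, (9) and (13), some $a\in\mathcal A$ satisfies
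$$\|w_v^\top a\|\ge(1+t-\delta)(1-\delta),\qquad|a|_{\hat p}\le1+3\delta,\qquad|a|_{p'_v}\le1+3\delta.$$

For this $a$, the function $h(x)=\|w_v^\top a\|-|a|_{p'_v}$ vanishes on the quadric indexed by $(v,a)$. It is a difference of two seminorms of $x$, and its Lipschitz constant is at most
$$|a|_{\hat p}+\|a\|_\infty/\sqrt r\le1+4\delta.$$
At the output, (8) gives $h(x)\ge t-4\delta-\delta(1+t)\ge(1-6\eta)t$. Hence
$$\operatorname{err}(x)\ge\frac{(1-6\eta)t}{1+4\eta}\ge(1-10\eta)t,$$
which contradicts (12). Thus SAT is in RP. ∎

### 5.2. The DGP case: removing the logarithm

The lower bounds above use general quadrics, and this is necessary. For the DGP equations $\|x_i-x_j\|^2=d_{ij}^2$, the bound $C_0\sqrt{\|X^*\|_2\ln n}$ of [1, Thm. 7] is beaten by placing every vertex at the origin. The colouring argument below is of the kind used for matrix completion in [20].

**Proposition 12.** *Every DGP instance satisfies $\operatorname{err}(0)\le\sqrt{\|X^*\|_2}$. For fixed $K$ and $\varepsilon\in(0,1)$, there are DGP instances on which no $x$ has $\operatorname{err}(x)\le(1-\varepsilon)\sqrt{\|X^*\|_2}$. If $K\ge2$, a polynomial-time algorithm achieving this error on feasible instances would colour every $3$-colourable graph with a constant number of colours.*

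*Proof.* The distance from $x$ to the quadric of the edge $\{i,j\}$ is $\big|\|x_i-x_j\|-d_{ij}\big|/\sqrt2$. Also $d_{ij}^2=(e_i-e_j)^\top X^*(e_i-e_j)\le2\|X^*\|_2$. This proves the first claim.

Give all edges of a graph length $1$, and take $X^*=I/2$. If $\operatorname{err}(x)\le(1-\varepsilon)\sqrt{\|X^*\|_2}$, all edge lengths in $x$ lie in $[\varepsilon,2-\varepsilon]$. Tile $\mathbb R^K$ by cubes of side $h=\varepsilon/(2K)$, and colour each cube by its index vector modulo $\lceil2/h\rceil+1$. Two points of the same colour are at distance less than $\varepsilon$ or at least $2$. So $x$ gives a proper colouring with $(\lceil2/h\rceil+1)^K$ colours.

This is impossible for a large complete graph, which proves the second claim. For the third, a $3$-colourable graph is realized by sending its colour classes to the vertices of a unit triangle. ∎

A recent preprint of Fei, Minzer and Wang [21, Cor. 1.7] shows that this colouring task is NP-hard for every constant number of colours.

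Two ranges are not settled here. Thm. 9 gives no asymptotic formula when $K$ is a constant multiple of $\sqrt m$. Thm. 11 stops short of all $K=m^{o(1)}$ because of the soundness available in Thm. 10.
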